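\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\wa}{\mathbf{a}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\amp}{amp}

\title{A sharp threshold for bounding the stationary performance of local random walks with negative drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov reward approach turns bounds on the bias terms of a Markov chain into bounds on its stationary performance. For random walks in the $M$-dimensional orthant, the linear programs that implement it have size exponential in $M$ and may be infeasible. We ask when an efficient method exists.

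We consider nearest-neighbor walks with bounded rates that depend only on which coordinates are zero. The drift is negative with margin $\delta$, and the transitions of each coordinate involve at most $d$ coordinates. A parameter $\theta$ measures how strongly the rates change at the boundary. For fixed $d$, $\delta$ and $\theta<1$, the bias terms of local component-wise linear rewards have affine bounds with constants independent of $M$. Moreover, upper and lower bounds on the performance that differ by at most $\varepsilon$ can be computed deterministically, in time polynomial in the input size and $1/\varepsilon$. The proof extends the usual induction to bias terms of all orders. For every $\theta>1$ and every $\delta\in(0,1)$, there is a $d$ for which the bias terms can be exponentially large in $M$ and approximating the performance within a constant is PSPACE-hard.\\
\textbf{Keywords:} Markov reward approach, bias terms, queueing networks, power-series algorithm, computational threshold
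\end{abstract}

\section{Introduction}

Let $R$ be a Markov chain with generator $L$ and unknown stationary distribution $\pi$, and suppose that we need guaranteed bounds on $\FF=\pi F=\sum_n\pi(n)F(n)$. The Markov reward approach~\cite{DP,vD} compares $R$ with a chain $\bar R$ whose generator $\bar L$ has a known stationary distribution $\bar\pi$. Write $F^t(n)$ for the expected reward that $R$ collects in $t$ steps from state $n$. In its simplest form, the approach says that
\begin{equation}\label{eq:mra}
|(\bar L-L)F^t|\le G\ \text{ for all }t
\qquad\text{implies}\qquad |\pi F-\bar\pi F|\le\bar\pi G .
\end{equation}
To use this, one has to control the \emph{bias terms} $F^t(n')-F^t(n)$ for neighboring states $n,n'$, uniformly in $t$.

Goseling, Boucherie and van Ommeren~\cite{GBO} automated this step for random walks in the quarter plane, with a linear program that searches for affine bounds on the bias terms. Bai and Goseling extended the program to the $M$-dimensional orthant~\cite{BG18}. In~\cite{BG19}, the starting point of the present work, they proved that walks with negative drift admit quadratic and geometric bounds on the bias terms. The constant in the quadratic bound is not explicit, and the one in the geometric bound is at least $10^{20}$ in their two-node example. The programs grow exponentially with $M$ and are sometimes infeasible. Bai and Goseling ask for techniques that cover more cases, and they suggest polynomials of higher degree.

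Behind this lies a more basic question. For which networks can tight, guaranteed bounds be obtained at a cost that is polynomial in the number of queues? We give a sharp answer in terms of one parameter. Our walks have rates that depend only on which queues are empty, and the total upward and downward rates of each queue are at most one. Each nonempty queue has drift at most $-\delta$, and the transitions of each queue involve at most $d$ queues. The parameter $\theta$ bounds the total change in the rates of a queue that is caused by queues becoming empty, relative to its service rate. Rewards are averages of component-wise linear functions of at most $d$ queues, with bounded coefficients. Our \emph{contributions} are the following.
\begin{enumerate}
\item For $\theta<1$ the bias terms have affine bounds. The sum of all coefficients in these bounds is bounded independently of $M$ (Theorem~\ref{thm:affine}). We also bound the mixed differences of $F^t$ of every order, independently of $M$ (Theorem~\ref{thm:all}).
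\item For fixed $d$, $\delta$ and $\theta<1$, a deterministic algorithm computes bounds $\FF_l\le\FF\le\FF_u$ with $\FF_u-\FF_l\le\varepsilon$, in time polynomial in the input size and $1/\varepsilon$ (Theorem~\ref{thm:alg}). The fixed margin $\delta$ may be arbitrarily small. The walk need not be reversible, monotone or close to a product form.
\item For every $\theta>1$ and $\delta\in(0,1)$ there is a $d$ for which the bias terms can be exponentially large in $M$ (Theorem~\ref{thm:exp}). For small $\varepsilon>0$ and large enough fixed $d$, it is PSPACE-hard to decide whether a mean utilization, which trivially lies in $[0,1-\delta]$, is at most $\varepsilon$ or at least $1-\delta-\varepsilon$ (Theorem~\ref{thm:hard}).
\end{enumerate}
So the threshold is $\theta=1$ for every value of $\delta$. Above it, no polynomial-time method works for all walks unless $\mathrm{P}=\mathrm{PSPACE}$, whichever bounding functions it uses and however light the load is. This is a worst-case statement: particular walks with $\theta>1$ can be easy, and our $d$ grows as $\theta$ decreases to $1$.

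Several ingredients come from earlier work. The condition $\theta<1$ is modeled on Dobrushin's condition for particle systems~\cite[Chapter~I]{Lig}, and it resembles the condition of Harrison and Reiman~\cite{HR} on reflection matrices. Conditions of this type give first-order bounds for Poisson's equation on finite product spaces~\cite{CRMC}. For reflected Brownian motion they give convergence rates and Monte Carlo estimators that scale well with the dimension~\cite{BB,BCGS}. Deterministic approximation under the Dobrushin--Shlosman condition is known for bounded-degree spin systems~\cite{CFGZZ}. That result uses the Gibbs form of the distribution, which is not available here.

Iterating the comparison~\eqref{eq:mra} gives the classical series expansion of a stationary distribution~\cite{HH}. We expand around the empty system, as the power-series algorithm does~\cite{HKR,Bla,Koo}. We sum the series by Barvinok's interpolation~\cite{Bar} and compute it on connected sets, following Patel and Regts~\cite{PR}. A related expansion for weakly coupled quantum channels appears in~\cite{AFG}, where the location of a complexity threshold for that model is raised as a question. The new ingredient on our positive side is the bound on the bias terms of all orders, which gives a domain of analyticity that is independent of $M$ for each $\theta<1$.

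On the negative side, exact questions about stationary probabilities of orthant walks are undecidable~\cite{Gam}, and optimal control of closed networks is EXP-complete~\cite{PT}. Theorem~\ref{thm:hard} concerns coarse approximation for uncontrolled networks with negative drift. Its proof uses fluid limits~\cite{DN}, expanders for reliable computation in the spirit of~\cite{Pip}, and the two-phase simulation of discrete maps by differential equations~\cite{Bra}. The resulting dichotomy is analogous to that of Weitz and Sly for the hard-core model~\cite{Wei,Sly}.

Section~\ref{sec:model} specifies the model and Section~\ref{sec:prelim} collects notation and known tools. The bias terms are bounded in Section~\ref{sec:bias}, and the algorithm follows in Section~\ref{sec:alg}. Section~\ref{sec:hard} treats $\theta>1$.

\section{Model description}\label{sec:model}

Let $S=\{0,1,\dots\}^M$ and $[M]=\{1,\dots,M\}$. We write $e_j$ for the unit vectors, $e_A=\sum_{j\in A}e_j$ and $|n|=\sum_in_i$. Braces around singletons are often omitted. A random walk $R$ is given by a set of steps $\UU\subseteq\{-1,0,1\}^M\setminus\{0\}$ and rates $q_u(n)\ge0$. The rates depend on $n$ only through $I(n)=\{i:n_i>0\}$, and $q_u(n)=0$ if $n+u\notin S$. The generator is
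\[
Lf(n)=\sum_{u\in\UU}q_u(n)\,[f(n+u)-f(n)] .
\]
Define
\[
s_i^\pm(n)=\sum_{u:\,u_i=\pm1}q_u(n),\qquad
\mu_i=\min_{n:\,n_i>0}s_i^-(n),
\]
and
\[
\gamma_{ij}=\max_{n\in S}\sum_{u\in\UU_{ij}}|q_u(n+e_j)-q_u(n)| ,
\]
where $\UU_{ij}=\{u\in\UU:u_i\ne0\}$ for $i\ne j$ and $\UU_{jj}=\{u\in\UU:u_j=1\}$. Thus $\gamma_{ij}$ measures how much the transitions of queue $i$ change when queue $j$ becomes empty.

\begin{definition}
Let $d\ge1$, $0<\delta<1$ and $\theta\ge0$. The class $\CC(d,\delta,\theta)$ consists of the irreducible walks, of any dimension, that satisfy the following for every $i$.
\begin{enumerate}
\item[(A1)] Negative drift: $s_i^\pm(n)\le1$ for all $n$, and $s_i^+(n)-s_i^-(n)\le-\delta$ if $n_i>0$.
\item[(A2)] Locality: there is a set $\NN_i\ni i$ with $|\NN_i|\le d$ such that every step $u$ with $u_i\ne0$ has $\supp u\subseteq\NN_i$, and its rate depends only on the coordinates in $\NN_i$.
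\item[(A3)] Boundary interaction: $\sum_j\gamma_{ij}\le\theta\mu_i$.
\end{enumerate}
\end{definition}

Condition (A1) is a normalized form of the negative drift condition of~\cite{BG19}. It implies $\delta\le\mu_i\le1$, and it implies positive recurrence by Foster's criterion with the function $\sum_in_i^2$. Condition (A2) does not limit the number of sets $\NN_i$ that contain a given queue.

\begin{example}
For coupled processors, queue $i$ has a constant arrival rate and a service rate that depends on which of its neighbors are empty. Then $\gamma_{ij}$ is the largest speed-up or slow-down of server $i$ that neighbor $j$ can cause. For a Jackson network with service rates $\mu_j$ and routing probabilities $r_{ji}$, $r_{jj}=0$, we have $\gamma_{ij}=\mu_jr_{ji}$. In this case (A1) implies (A3) with $\theta=1-\delta$.
\end{example}

\begin{definition}
A reward $F:S\to\mathbb R$ is local if it depends on a set $X_0$ of at most $d$ coordinates, and on each face $\{n:I(n)=I\}$ it is an affine function of these coordinates with coefficients in $[-1,1]$. A reward is admissible if it is an average of local rewards.
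\end{definition}

Queue lengths, utilizations and their averages over any set of queues are admissible. As input to an algorithm, $R$ and $F$ are given by the sets $\NN_i$, the tables of rates and the list of local rewards. All numbers in the input are rational and written in binary.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bias terms of all orders}

We uniformize with step length $\tau=1/(3M)$, so the transition matrix is $P=\mathrm{Id}+\tau L$. For $f:S\to\mathbb R$ let
\begin{equation}\label{eq:rec}
f^0=0,\qquad f^{t+1}=\tau f+Pf^t .
\end{equation}
The factor $\tau$ means that $f$ is a reward per unit of time, which is the scaling used in~\eqref{eq:mra}. Let $\nabla_jf(n)=f(n+e_j)-f(n)$, and let $\nabla_A=\prod_{j\in A}\nabla_j$ for $A\subseteq[M]$, with $\nabla_\emptyset f=f$. The usual bias terms are $D_j^t=\nabla_jF^t$. We call $\nabla_AF^t$ a \emph{bias term of order $|A|$}.

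\subsection{Results from the literature}

\begin{lemma}[{\cite[Theorem 14.3.7]{MT}}]\label{lem:MT}
Let $R$ be irreducible and positive recurrent. If $V,f,s:S\to[0,\infty)$ satisfy $LV\le-f+s$, then $\pi f\le\pi s$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.2.3]{Bar}}]\label{lem:Bar}
For every open set $\Omega\subseteq\mathbb C$ containing $[0,1]$ there are $b>1$ and a real polynomial $\psi$ such that $\psi(0)=0$, $\psi(1)=1$ and $\psi(x)\in\Omega$ for all complex $|x|\le b$.
\end{lemma}

After a small perturbation, $b$ and the coefficients of $\psi$ can be taken rational.

\begin{lemma}[{\cite[Section 8]{HLW}}]\label{lem:exp}
For every $\zeta>0$ there is an integer $D$ with the following property. For every perfect square $N$ one can construct, in time polynomial in $N$, a stochastic $N\times N$ matrix $E$ whose entries are multiples of $1/D$, such that
\[
\frac1N\sum_{i=1}^N|(Ex)_i-\bar x|\le\zeta\quad\text{for all }x\in\{0,1\}^N,
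\qquad\text{where }\bar x=\frac1N\sum_{i=1}^Nx_i .
\]
\end{lemma}

Here $E$ is a fixed power of the transition matrix of the Margulis--Gabber--Galil expander. The inequality follows from the spectral gap by Cauchy--Schwarz.

\section{Bounds on the bias terms}\label{sec:bias}

In this section $R$ satisfies (A1)--(A3) with $\theta<1$. Irreducibility is not used. We put $\lambda=2/(1+\theta)$, so that $1<\lambda\le2$ and $\lambda\theta<1$. Here and in Section~\ref{sec:alg}, constants depend only on $d$, $\delta$ and $\theta$ unless stated otherwise. We first derive an induction principle, and then apply it to the first order and to all orders.

\subsection{Induction for the bias terms}

An \emph{array} is a function $\Phi(A,n)$ of $A\subseteq[M]$ and $n\in S$. For $\Phi\ge0$, let $\Phi^*(A,n)$ be the maximum of $\Phi(A,n')$ over the $n'\in S$ that differ from $n$ in at most $d$ coordinates, and by at most $2$ in each. Define
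\[
\EE_p\Phi(A,n)=6\cdot2^d\sum_{i=1}^M\ \sum_{\substack{B\subseteq A\cap\NN_i:\\|B|\ge p,\ i\notin A\setminus B}}\Phi^*\big((A\setminus B)\cup i,n\big)
\]
and, with $L$ acting on the variable $n$,
\begin{multline*}
\LL\Phi(A,n)=L\Phi(A,n)+\EE_2\Phi(A,n)\\
+\sum_{j\in A:\,n_j=0}\Big[-\mu_j\Phi(A,n)+\sum_{i\notin A\setminus j}\gamma_{ij}\Phi^*\big((A\setminus j)\cup i,n\big)\Big].
\end{multline*}
Both operators are subadditive and positively homogeneous.

\begin{lemma}\label{lem:ind}
Let $f:S\to\mathbb R$ and let $\Phi\ge0$ be an array.
\begin{enumerate}[(a)]
\item If $|\nabla_Af|\le\Phi(A,\cdot)$ for all $A\ne\emptyset$, then $|\nabla_ALf|\le\EE_0\Phi(A,\cdot)$ for all $A$.
\item If $\LL\Phi(A,\cdot)+|\nabla_Af|\le0$ whenever $1\le|A|\le p$, then $|\nabla_Af^t|\le\Phi(A,\cdot)$ for these $A$ and all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any function $h$, the product rule for differences gives
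\begin{equation}\label{eq:leib}
\nabla_ALh(n)=\sum_{B\subseteq A}\sum_u\nabla_Bq_u(n)\big[\nabla_{A\setminus B}h(n+e_B+u)-\nabla_{A\setminus B}h(n+e_B)\big].
\end{equation}
If $\nabla_Bq_u(n)\ne0$, then $n+e_B+u\in S$, $n_j=0$ for all $j\in B$, and $B\subseteq\NN_i$ for all $i\in\supp u$. Carry out the step $u$ one coordinate at a time. If $B=\{j\}$ and $u_j=-1$, start with coordinate $j$. The bracket becomes a sum over $i\in\supp u$ of terms $\pm\nabla_i\nabla_{A\setminus B}h(n')$, with $n'$ as in the definition of $\Phi^*$.

Suppose that $\Phi$ bounds the differences of $h$. Such a term is then at most $\Phi^*((A\setminus B)\cup i,n)$ in absolute value if $i\notin A\setminus B$, and at most twice this if $i\in A\setminus B$. In the second case we count the term under $B\cup i$ instead of $B$, which does not change the set $(A\setminus B)\cup i$. Since $\sum_{u:u_i\ne0}|\nabla_Bq_u|\le2\cdot2^d$, each pair $(i,B)$ receives a coefficient of at most $6\cdot2^d$. This proves (a).

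For (b) we treat three kinds of terms separately. The terms of~\eqref{eq:leib} with $B=\emptyset$ sum to $L\nabla_Ah(n)$. For $j\in A$ with $n_j=0$, the terms with $B=\{j\}$, $u_j=-1$ and $i=j$ sum to $-s_j^-(n+e_j)\nabla_Ah(n)$. The other terms with $B=\{j\}$ and a given $i\notin A\setminus j$ have $u\in\UU_{ij}$, and they contribute at most $\gamma_{ij}\Phi^*((A\setminus j)\cup i,n)$. All remaining terms are covered by $\EE_2\Phi$.

In $\nabla_APh(n)=\nabla_Ah(n)+\tau\nabla_ALh(n)$, the first two kinds leave $\nabla_Ah(n)$ with the coefficient
\[
1-\tau\sum_uq_u(n)-\tau\sum_{j\in A:\,n_j=0}s_j^-(n+e_j)\ \ge\ 1-3M\tau=0 .
\]
As $s_j^-(n+e_j)\ge\mu_j$, we obtain $|\nabla_APh|\le\Phi(A,\cdot)+\tau\LL\Phi(A,\cdot)$. For $A\ne\emptyset$ this uses only differences of $h$ of orders $1,\dots,|A|$. Now (b) follows from~\eqref{eq:rec} by induction on $t$.
\end{proof}

\subsection{Affine bounds on the bias terms}

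A linear function can have large positive drift at the boundary. We therefore run the induction with a function that is quadratic near the boundary and linear away from it.

\begin{theorem}\label{thm:affine}
Let $\theta<1$. There is a constant $C=C(d,\delta,\theta)$ such that for every $R\in\CC(d,\delta,\theta)$ and every admissible $F$ there are $c_{jk}\ge0$ with $\sum_{j,k}c_{jk}\le C$ and
\[
|D_j^t(n)|\le\sum_{k=1}^Mc_{jk}(1+n_k)\qquad\text{for all }j,\ t\text{ and }n .
\]
\end{theorem}

\begin{proof}
By linearity we may assume that $F$ is local. Fix an integer $\ell$ that is at least $4/(\lambda-1)$ and at least $6/(\delta^2(1-\lambda\theta))$. Let $\phi(x)=(x^2+\ell^2)/(2\ell)$ for $0\le x\le\ell$, and $\phi(x)=x$ for $x\ge\ell$. Then
\[
\max\{x,2\}\le\phi(x)\le x+\ell,\qquad\phi(x+2)\le\lambda\phi(x).
\]
Since $\phi'\ge0$, $\phi'(0)=0$ and $\phi''\le1/\ell$, condition (A1) gives $L\phi(n_k)\le1/\ell$. It also gives
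\begin{equation}\label{eq:drift}
Ln_j\le-\delta+2\cdot\ind(n_j=0).
\end{equation}
Put $f_j=\ind(j\in X_0)$. Then $|\nabla_jF(n)|\le f_j+4\cdot\ind(n_j=0)\sum_kf_jf_k\phi(n_k)$.

Take $\Phi(j,n)=a_jn_j+\sum_kb_{jk}\phi(n_k)$ with non-negative coefficients. The term $\EE_2\Phi$ vanishes on singletons, so
\begin{multline*}
\LL\Phi(j,n)+|\nabla_jF(n)|\le-\delta a_j+f_j+\frac1\ell\sum_kb_{jk}\\
+\ind(n_j=0)\sum_k\phi(n_k)\Big[-\mu_jb_{jk}+4f_jf_k+\ind(j=k)a_j+2\gamma_{kj}a_k+\lambda\sum_i\gamma_{ij}b_{ik}\Big].
\end{multline*}
The right-hand side is zero if
\begin{align*}
\delta a_j&=f_j+\frac1\ell\sum_kb_{jk},\\
\mu_jb_{jk}&=4f_jf_k+\ind(j=k)a_j+2\gamma_{kj}a_k+\lambda\sum_i\gamma_{ij}b_{ik}.
\end{align*}
Eliminating $a$ gives $b=b^0+Tb$ with non-negative $b^0$ and $T$. Consider the norm $\sum_{j,k}\mu_j|b_{jk}|$. By (A3), $b^0$ has norm at most $4d^2+3d/\delta$, and $T$ has norm at most $\lambda\theta+3/(\delta^2\ell)\le(1+\lambda\theta)/2<1$. Hence there is a non-negative solution for which $\sum_ja_j+\sum_{j,k}b_{jk}$ is bounded by a constant. Lemma~\ref{lem:ind}(b) with $p=1$ completes the proof.
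\end{proof}

\subsection{Bounds on the bias terms of all orders}

The damping term $-\mu_j\Phi$ in $\LL$ acts only when $n_j=0$. It must therefore absorb the interaction for each $j\in A$ separately, and not just on average over $A$. We achieve this with permanents of a Green matrix.

Let $K_{ij}=\gamma_{ij}/\mu_j$ and $\Gamma=\sum_{k\ge0}(\lambda K)^k$. Condition (A3) reads $K\mu\le\theta\mu$. So the series converges, $\Gamma=\mathrm{Id}+\lambda\Gamma K$, and
\begin{equation}\label{eq:green}
\Gamma_{aa}\ge1,\qquad\sum_j\Gamma_{aj}\le g:=\frac1{\delta(1-\lambda\theta)},\qquad
\sum_i\Gamma_{ai}\gamma_{ij}\le\frac{\mu_j}{\lambda}\Gamma_{aj}.
\end{equation}
A \emph{word} $\wa=(a_1,\dots,a_p)$ is a sequence in $[M]$, with repetitions allowed, of length $|\wa|=p\ge0$. We write $\wa\setminus l$ for the word with its $l$-th letter deleted, and $\wa B$ for $\wa$ followed by the elements of a set $B$. Let
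\[
\Pi_\wa(A)=\sum_{(j_1,\dots,j_p)}\ \prod_{l=1}^p\Gamma_{a_lj_l},
\]
where the sum is over all orderings of $A$. We set $\Pi_\wa(A)=0$ if $|A|\ne|\wa|$, and $\Pi_\emptyset(\emptyset)=1$.

\begin{lemma}\label{lem:perm}
For all $\wa$ and $A$,
\begin{align}
\Pi_\wa(A\cup i)&=\sum_l\Gamma_{a_li}\Pi_{\wa\setminus l}(A)&&\text{if }i\notin A,\label{eq:P1}\\
\Pi_\wa(A\setminus B)&\le\Pi_{\wa B}(A)&&\text{if }B\subseteq A,\label{eq:P2}\\
\sum_{i\notin A\setminus j}\gamma_{ij}\Pi_\wa\big((A\setminus j)\cup i\big)&\le\frac{\mu_j}\lambda\Pi_\wa(A)&&\text{if }j\in A.\label{eq:P3}
\end{align}
\end{lemma}

\begin{proof}
For~\eqref{eq:P1}, split the sum according to the position of $i$. For~\eqref{eq:P2}, keep only the orderings that match each appended letter with itself, and use $\Gamma_{aa}\ge1$. For~\eqref{eq:P3}, expand by~\eqref{eq:P1}, apply the last inequality of~\eqref{eq:green}, and use~\eqref{eq:P1} again.
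\end{proof}

Next we introduce weights in $n$. Put $\kappa=16/\delta$ and $C_1=12\cdot4^dg$. Choose positive constants $\beta,\ell,\alpha,r$ in this order, with $\ell$ an integer, such that
\begin{equation}\label{eq:const}
\begin{gathered}
8d\beta\le\delta,\qquad16d\beta\le\log\lambda,\qquad8g\kappa e^{-\beta\ell}\le\delta,\\
8\alpha\le\delta\beta,\qquad4\alpha\ell\le\log\lambda,\qquad2\alpha\le\delta(1-\lambda^{-1/2}),\qquad8C_1r\le\delta\alpha .
\end{gathered}
\end{equation}
For $A,U\subseteq[M]$ let
\[
V_{A,U}(n)=\exp\Big(\alpha\sum_{j\in A}\min\{n_j,\ell\}+\beta\sum_{k\in U}n_k\Big).
\]
If $A'\subseteq A\cup i$ and $n'$ is as in the definition of $\Phi^*$, then
\begin{equation}\label{eq:shift}
V_{A',U}(n')\le e^{\alpha\ell+4d\beta}V_{A,U}(n)\le\sqrt\lambda\,V_{A,U}(n).
\end{equation}

\begin{lemma}\label{lem:V}
For all $A$, $U$ and $n$,
\begin{multline*}
\frac{LV_{A,U}(n)}{V_{A,U}(n)}\le-\frac\delta2\big(\alpha|A|+\beta|U|\big)+2\alpha\sum_{j\in A}\ind(n_j=0)\\
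+2\beta\sum_{k\in U}\ind(n_k=0)+\alpha\sum_{j\in A}\ind(n_j>\ell).
\end{multline*}
\end{lemma}

\begin{proof}
Let $\xi_u$ be the increment of $\log V_{A,U}$ under the step $u$. Then $|\xi_u|\le2d\beta\le1$, so $e^{\xi_u}-1\le\xi_u+\xi_u^2$. By Cauchy--Schwarz and $\sum_uq_u|u_k|\le2$,
\[
\sum_uq_u\xi_u^2\le4d\big(\alpha^2|A|+\beta^2|U|\big)\le\frac\delta2\big(\alpha|A|+\beta|U|\big).
\]
To bound $\sum_uq_u\xi_u$, use~\eqref{eq:drift} and $L\min\{n_j,\ell\}\le-\delta+2\cdot\ind(n_j=0)+\ind(n_j>\ell)$.
\end{proof}

For a pair $\omega=(\wa,U)$, define an array and its mass by
\[
H_\omega(A,n)=\Pi_\wa(A)V_{A,U}(n),\qquad m_\omega=r^{|\wa|}\kappa^{|U|}.
\]
Words longer than $M$ give the zero array, so only finitely many pairs matter. For an array $\Phi$ let
\[
\|\Phi\|=\min\Big\{\sum_\omega c_\omega m_\omega:\ c_\omega\ge0,\ |\Phi|\le\sum_\omega c_\omega H_\omega\Big\},
\]
with $\|\Phi\|=\infty$ if there are no such coefficients. For a function $f$ on $S$, we let $\|f\|$ be the norm of the array $\nabla_Af(n)$.

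\begin{lemma}\label{lem:atom}
Let $\omega=(\wa,U)$ with $|\wa|\ge1$, and put $\Lambda_\omega=\frac\delta2(\alpha|\wa|+\beta|U|)$.
\begin{enumerate}[(a)]
\item $\|\EE_pH_\omega\|\le C_1r^{p-1}|\wa|\,m_\omega$ for all $p\ge0$.
\item $\LL H_\omega\le-\Lambda_\omega H_\omega+\Theta_\omega$ for an array $\Theta_\omega\ge0$ with $\|\Theta_\omega\|\le\frac12\Lambda_\omega m_\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:P1},~\eqref{eq:P2} and~\eqref{eq:shift},
\[
\EE_pH_\omega\le12\cdot2^d\sum_l\sum_i\Gamma_{a_li}\sum_{B\subseteq\NN_i:\,|B|\ge p}H_{(\wa\setminus l)B,\,U}.
\]
Each array on the right has mass $r^{|B|-1}m_\omega\le r^{p-1}m_\omega$. There are at most $2^d$ sets $B$ for each $i$, so (a) follows from~\eqref{eq:green}.

For (b), apply Lemma~\ref{lem:V} to $LH_\omega$. Its first term gives $-\Lambda_\omega H_\omega$. Fix $j\in A$ with $n_j=0$, and add the corresponding term $2\alpha H_\omega$ to the bracket in the definition of $\LL$. By~\eqref{eq:P3},~\eqref{eq:shift} and~\eqref{eq:const}, the result is at most
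\[
\big(2\alpha-\mu_j+\lambda^{-1/2}\mu_j\big)H_\omega\le0 .
\]
Let $\Theta_\omega$ be the sum of the terms that are left. These are $\EE_2H_\omega$ and the left-hand sides of
\begin{align*}
2\beta\sum_{k\in U}\ind(n_k=0)H_\omega&\le2\beta\sum_{k\in U}H_{\wa,\,U\setminus k},\\
\alpha\sum_{j\in A\cap U}\ind(n_j>\ell)H_\omega&\le\alpha|U|H_\omega,\\
\alpha\sum_{j\in A\setminus U}\ind(n_j>\ell)H_\omega&\le\alpha e^{-\beta\ell}\sum_l\sum_{j\notin U}\Gamma_{a_lj}H_{(\wa\setminus l)j,\,U\cup j}.
\end{align*}
The last line uses~\eqref{eq:P1},~\eqref{eq:P2} and $\ind(n_j>\ell)\le e^{\beta(n_j-\ell)}$. Therefore
\[
\frac{\|\Theta_\omega\|}{m_\omega}\le|U|\Big(\frac{2\beta}\kappa+\alpha\Big)+|\wa|\big(\alpha g\kappa e^{-\beta\ell}+C_1r\big)\le\frac\delta4\big(\beta|U|+\alpha|\wa|\big)
\]
by~\eqref{eq:const}.
\end{proof}

\begin{theorem}\label{thm:all}
Let $R$ satisfy (A1)--(A3) with $\theta<1$, and let $\|f\|<\infty$. There are $b_\omega\ge0$, indexed by the pairs $\omega=(\wa,U)$ with $|\wa|\ge1$, such that
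\[
|\nabla_Af^t(n)|\le\sum_\omega b_\omega H_\omega(A,n)\quad\text{for all }A\ne\emptyset,\ n,\ t,
\qquad\sum_\omega b_\omega|\wa|\,m_\omega\le\frac4{\delta\alpha}\|f\| .
\]
\end{theorem}

\begin{proof}
Consider only sets $A\ne\emptyset$. On these, the arrays with the empty word vanish and can be dropped. Choose non-negative $c_\omega$ and $T_{\omega\omega'}$ with
\begin{align*}
|\nabla_Af|&\le\sum_\omega c_\omega H_\omega(A,\cdot),&\sum_\omega c_\omega m_\omega&\le\|f\|,\\
\Theta_\omega&\le\sum_{\omega'}T_{\omega\omega'}H_{\omega'},&\sum_{\omega'}T_{\omega\omega'}m_{\omega'}&\le\tfrac12\Lambda_\omega m_\omega .
\end{align*}
The linear system $\Lambda_\omega b_\omega=c_\omega+\sum_{\omega'}b_{\omega'}T_{\omega'\omega}$ is a fixed point equation for a contraction with factor $1/2$ in the norm $\sum_\omega|b_\omega|\Lambda_\omega m_\omega$. It has a non-negative solution with $\sum_\omega b_\omega\Lambda_\omega m_\omega\le2\|f\|$, which gives the second inequality. For $\Phi=\sum_\omega b_\omega H_\omega$, subadditivity and Lemma~\ref{lem:atom}(b) give $\LL\Phi\le-\sum_\omega c_\omega H_\omega$. Lemma~\ref{lem:ind}(b) now gives the first inequality.
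\end{proof}

The factor $|\wa|$ gained in Theorem~\ref{thm:all} is the factor lost in Lemma~\ref{lem:atom}(a) when a generator is applied. This balance allows us to repeat the Markov reward comparison at a constant cost per round.

\section{Error bounds in polynomial time based on the bias terms of all orders}\label{sec:alg}

Let $R\in\CC(d,\delta,\theta)$ with $\theta<1$. As the perturbed walk we take $M$ queues with unit service rate and no arrivals,
\[
\bar Lf(n)=\sum_{i\in I(n)}[f(n-e_i)-f(n)] .
\]
Put $W=L-\bar L$, and let $R_z$ have generator $L_z=\bar L+zW$ for $0\le z\le1$. This walk satisfies (A1) and (A2) with the same $\delta$ and $\NN_i$. It satisfies (A3) because its parameters are $z\gamma_{ij}$ and $z\mu_i+1-z$. For $z>0$ it is irreducible. Let $\pi_z$ be its stationary distribution, so that $\pi_1=\pi$ and $\pi_0$ is the point mass at the origin.

\subsection{Iterating the Markov reward approach}

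\begin{lemma}\label{lem:analytic}
There are constants $\varrho,C_2>0$ such that, for every local reward $F$, the function $\varphi(z)=\pi_zF$ extends analytically to $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\varrho\}$ with $|\varphi|\le C_2$. Its Taylor coefficients at $0$ are $f_k(0)$, where
\begin{equation}\label{eq:psa}
f_0=F,\qquad\bar Lh_k=f_k(0)-f_k,\quad h_k(0)=0,\qquad f_{k+1}=Wh_k .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:V} with $A=\emptyset$ gives
\[
L_zV_{\emptyset,U}\le-\tfrac12\delta\beta|U|V_{\emptyset,U}+2\beta\sum_{k\in U}V_{\emptyset,U\setminus k}.
\]
By Lemma~\ref{lem:MT} and induction on $|U|$, we get $\pi_zV_{\emptyset,U}\le(4/\delta)^{|U|}\le\kappa^{|U|}$ for $z>0$. For $z=0$ this is trivial. Now fix $z_0\in[0,1]$, and use the norm built from the matrix $\Gamma$ of $R_{z_0}$. Taking $A=\emptyset$ in its definition shows that
\begin{equation}\label{eq:pinorm}
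\pi_z|f|\le\|f\|\qquad\text{for all }z\in[0,1].
\end{equation}

Let $\|f\|<\infty$, define $f^t$ with respect to $R_{z_0}$, and put $h^{(T)}=\frac1T\sum_{t<T}(f^t-f^t(0))$. By Theorem~\ref{thm:all}, a subsequence converges pointwise to a function $h$ with $h(0)=0$, whose differences obey the bounds of that theorem. In particular, $|h|$ is at most a multiple of $e^{\beta|n|}=V_{\emptyset,[M]}(n)$, where the multiple may depend on $M$ and $f$. Hence $\pi_z|h|<\infty$ and $\pi_zL_zh=0$ for all $z$.

By~\eqref{eq:rec}, $f+L_{z_0}h^{(T)}=f^T/(\tau T)$. The first differences of the right-hand side tend to zero, so $f+L_{z_0}h$ is constant. Integrating against $\pi_{z_0}$ shows that the constant is $\pi_{z_0}f$. Integrating against $\pi_z$ then gives
\begin{equation}\label{eq:step}
\pi_zf=\pi_{z_0}f+(z-z_0)\,\pi_zWh .
\end{equation}
Apply Lemma~\ref{lem:ind}(a) to both $L$ and $\bar L$. Together with Lemma~\ref{lem:atom}(a) and Theorem~\ref{thm:all}, this yields
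\[
\|Wh\|\le\frac{2C_1}r\sum_\omega b_\omega|\wa|\,m_\omega\le C_3\|f\|,\qquad C_3=\frac{8C_1}{r\delta\alpha}.
\]

A local reward has $\nabla_AF=0$ unless $A\subseteq X_0$, and $|\nabla_AF|\le2^d(1+d+1/\beta)V_{\emptyset,X_0}$. If $\wa$ lists the elements of $A$, then $\Pi_\wa(A)\ge1$. So $\|F\|\le C_4:=(4\kappa)^d(1+d+1/\beta)$.

Iterate the map $f\mapsto Wh$, starting from $f_0=F$. This gives functions $f_k$ with $\|f_k\|\le C_4C_3^k$. By~\eqref{eq:pinorm} and~\eqref{eq:step},
\[
\pi_zF=\sum_{k\ge0}(z-z_0)^k\,\pi_{z_0}f_k\qquad\text{for }z\in[0,1],\ |z-z_0|<1/C_3 .
\]
On the complex disc of radius $\varrho=1/(2C_3)$ around $z_0$, this series is bounded by $C_2=2C_4$. If two such discs meet, their intersection is convex and contains an interval of $[0,1]$, so the two series agree on it. This defines the extension. For $z_0=0$ the construction is~\eqref{eq:psa}.
\end{proof}

\subsection{Computing the bounds}

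\begin{lemma}\label{lem:coef}
For a local reward, the numbers $f_0(0),\dots,f_J(0)$ can be computed exactly in time $e^{O(J)}$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
The equation $\bar Lh=f(0)-f$ with $h(0)=0$ has a unique solution, given by
\[
h(n)=\frac1{|I(n)|}\Big(f(n)-f(0)+\sum_{i\in I(n)}h(n-e_i)\Big),\qquad n\ne0 .
\]
The solution is linear in $f$. If $f$ depends only on the coordinates in $X$, then so does $h$, by uniqueness, and the recursion can be run in these coordinates alone. For such $h$, split $Wh$ into parts according to $i=\min(X\cap\supp u)$. The $i$-th part depends only on the coordinates in $X\cup\NN_i$. Its value at $n$ requires $h$ only at states $n'$ with $|n'|\le|n|+d$.

Thus $f_k=\sum_Xf_{k,X}$ for $k\le J$, where $f_{k,X}$ depends only on the coordinates in $X$. Each set $X$ contains $X_0$ and has size at most $s=d(J+1)$. Each of its elements can be reached from $X_0$, inside $X$, along arcs from $i$ to the elements of $\NN_i$. Such a set is determined by a breadth-first search from $X_0$ that records, for each visited $i$, which elements of $\NN_i$ belong to $X$. So there are at most $2^{ds}$ sets.

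It suffices to tabulate $f_{k,X}$ at the states supported in $X$ with $|n|\le d(J-k)$, and there are at most $4^s$ of these. All tables are therefore obtained with $e^{O(J)}$ arithmetic operations. If $Q$ is a common denominator of the input, the entries at stage $k$ have common denominator $Q^{k+1}(s!)^{sk}$ and absolute value $(s+1)^{O(k+1)}$. Their bit length is thus polynomial in $J$ and the input size.
\end{proof}

\begin{theorem}\label{thm:alg}
Fix $d$, $\delta$ and $\theta<1$. There is a deterministic algorithm that, given $R\in\CC(d,\delta,\theta)$, an admissible $F$ and a rational $\varepsilon\in(0,1)$, returns rationals with
\[
\FF_l\le\FF\le\FF_u,\qquad\FF_u-\FF_l\le\varepsilon .
\]
Its running time is polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Bounds for local rewards can be averaged, so assume that $F$ is local. Take $\Omega$ and $C_2$ from Lemma~\ref{lem:analytic}, with $C_2$ rounded up to an integer. Take rational $\psi$ and $b$ from Lemma~\ref{lem:Bar}. These depend only on $d$, $\delta$ and $\theta$. Write $\varphi(\psi(x))=\sum_kc_kx^k$. Cauchy's estimate gives $|c_k|\le C_2b^{-k}$, and $\FF=\varphi(\psi(1))$. Hence
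\[
\Big|\FF-\sum_{k=0}^Jc_k\Big|\le\frac{C_2b^{-J}}{b-1},
\]
which is at most $\varepsilon/2$ for some $J=O(1+\log(1/\varepsilon))$. Since $\psi(0)=0$, the numbers $c_0,\dots,c_J$ are the first coefficients of the polynomial $\sum_{k\le J}f_k(0)\psi(x)^k$. Lemma~\ref{lem:coef} gives the running time.
\end{proof}

\section{Lower bounds above the threshold}\label{sec:hard}

Fix $\theta>1$ and $\delta\in(0,1)$. By decreasing $\theta$ and increasing $\delta$, we may assume that both are rational and that $\theta\le2$. All walks in this section are \emph{parallel networks}: their steps are $\pm e_i$, every nonempty queue is served at rate one, and only the arrival rates depend on the other queues. We write $[x]_a^b=\min\{\max\{x,a\},b\}$ and $\sat x=[x]_{-1}^1$.

We first show that such networks can follow controlled differential equations for an exponentially long time. A bistable equation then gives large bias terms, and an equation that computes gives hardness.

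\subsection{Networks that follow a differential equation}

Let $Q=[-2,2]^k$ and $k'\le k$. A field $v:Q\times\{-1,1\}^{k'}\to\mathbb R^k$ is \emph{regular} if
\begin{itemize}
\item $y+v(y,c)\in Q$ for all $y$ and $c$;
\item each $v_g$ depends on $y_g$, on at most three other coordinates of $y$, and on at most one coordinate of the control $c$;
\item each $v_g$ is $100$-Lipschitz in each coordinate of $y$.
\end{itemize}
Solutions of $\dot y=v(y,c(t))$ then stay in $Q$, and a change of the control changes $v_g$ by at most $4$.

Let $\vartheta=(\theta-1)/404$, and let $\sigma>0$ be rational with $\sigma\le\min\{1/10,(1-\delta)/5\}$. Take $E$ and $D$ from Lemma~\ref{lem:exp} with $\zeta=\sigma^2$. The network associated with $v$ has $k$ groups of $N$ queues, and $k'$ control queues. A control queue has arrival rate $\sigma$. The corresponding coordinate of $c$ is $1$ if it is busy and $-1$ if it is empty. Let $x_g\in\{0,1\}^N$ indicate the busy queues of group $g$, and put
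\[
Y_g=\big[\bar x_g/\sigma-3\big]_{-2}^2,\qquad Y_g^i=\big[(Ex_g)_i/\sigma-3\big]_{-2}^2 .
\]
Queue $i$ of group $g$ has arrival rate
\begin{equation}\label{eq:rate}
\sigma\big(3+Y_g^i+\vartheta\,v_g(Y^i,c)\big)\in[\sigma,5\sigma].
\end{equation}
The status of queue $j$ in group $g'$ changes $Y^i_{g'}$ by at most $E_{ij}/\sigma$. Therefore the sum in (A3) is at most $1+400\vartheta+4\sigma\vartheta\le\theta$, and the network lies in $\CC(4D+2,\delta,\theta)$.

Let $\nu^-$ and $\nu^+$ be the stationary laws of independent M/M/1 queues with unit service rate and arrival rates $\sigma$ and $5\sigma$, respectively. We call a law \emph{moderate} if it lies between $\nu^-$ and $\nu^+$ in the stochastic order. By~\eqref{eq:rate}, the stationary law of the network is moderate. From now on we run the network in continuous time, and time $t$ means real time $t/\vartheta$.

\begin{lemma}\label{lem:track}
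Let $T\ge1$ and $\eta>0$. For every sufficiently small $\sigma$ there are $C,c_*>0$ such that the following holds for every regular field, every perfect square $N$, every $T^*\ge1$ and every moderate initial law. With probability at least $1-CkT^*e^{-c_*N}$, for all $s\in[0,T^*]$,
\begin{enumerate}[(a)]
\item $|\bar x_g(s)/\sigma-3-Y_g(s)|\le\eta$ for all $g$;
\item $\|Y(t)-y(t)\|_\infty\le\eta$ for $s\le t\le s+T$, where $\dot y=v(y,c(t))$ and $y(s)=Y(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use common service clocks, and thin common arrival clocks of rate $5\sigma$. This keeps the network between two stationary systems of independent queues with laws $\nu^-$ and $\nu^+$. In these systems a queue is busy with probability $\sigma$ and $5\sigma$, respectively. Under $\nu^+$, the mean number of waiting jobs in a queue is $25\sigma^2/(1-5\sigma)\le50\sigma^2$.

Consider a grid of mesh $\sigma^2/4$ in real time. By Chernoff bounds, the averages of these three quantities over a group are within $\sigma^2$ of their means at a grid point, except with probability exponentially small in $N$. With a similar exception, the clocks of a group ring at most $\sigma^2N$ times between consecutive grid points. Let $\bar n_g$ be the average queue length in group $g$. By a union bound, outside an event of probability $CkT^*e^{-c_*N}$ we have throughout $[0,T^*+T]$ that
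\[
\sigma-2\sigma^2\le\bar x_g\le5\sigma+2\sigma^2,\qquad0\le\bar n_g-\bar x_g\le52\sigma^2 .
\]
This gives (a) with $2\sigma$ in place of $\eta$. It also gives $|Z_g-Y_g|\le54\sigma$ for $Z_g=\bar n_g/\sigma-3$.

By~\eqref{eq:rate}, the drift of $Z_g$ in real time is
\[
LZ_g=\frac1N\sum_i\big(Y_g^i+\vartheta v_g(Y^i,c)\big)-\big(\bar x_g/\sigma-3\big).
\]
Lemma~\ref{lem:exp} gives $\frac1N\sum_i|Y_{g'}^i-Y_{g'}|\le\sigma$ for every $g'$ and in every state. So $|LZ_g-\vartheta v_g(Y,c)|\le403\sigma$ whenever the preceding bounds hold.

The martingale part of $Z_g$ has jumps of size $1/(\sigma N)$, at a total rate of at most $2N$. By the exponential martingale inequality (see, e.g.,~\cite{DN}), it moves more than $\sigma$ from its initial value in a window $[jT,(j+2)T]$ only with probability exponentially small in $N$. After another union bound,
\[
\Big\|Y(t)-Y(s)-\int_s^tv(Y(t'),c(t'))\,dt'\Big\|_\infty\le(110+403T/\vartheta)\sigma
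\]
for all $s\le T^*$ and $s\le t\le s+T$. Gronwall's inequality gives (b) as soon as $(110+403T/\vartheta)\sigma e^{400T}\le\eta$.
\end{proof}

\begin{theorem}\label{thm:exp}
For all $\theta>1$ and $\delta\in(0,1)$ there are $d$ and $c'>0$ with the following property. For infinitely many $M$ there is a parallel network in $\CC(d,\delta,\theta)$ of dimension $M$ such that, for $F(n)=\ind(n_1>0)$,
\[
|D_j^t(n)|\ge e^{c'M}\qquad\text{for some $j$, $t$ and $n$ with }|n|\le M .
\]
\end{theorem}

\begin{proof}
Take $k=1$, no controls and $v(y)=\sat(2y)-y$, so that $M=N$. Apply Lemma~\ref{lem:track} with $T=1$, $\eta=1/10$, $\sigma\le1/20$ and $T^*=e^{c_*N/2}$. For $y\ge1/2$ the equation is $\dot y=1-y$. On the event of the lemma, $Y(s)\ge3/4$ therefore implies $Y\ge0.65$ on $[s,s+1]$ and $Y(s+1)\ge3/4$. So $Y(0)\ge3/4$ implies $\bar x\ge3.5\sigma$ on $[0,T^*]$. In the same way, $Y(0)\le-3/4$ implies $\bar x\le2.5\sigma$ on $[0,T^*]$.

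For large $N$, the law $\nu^\pm$ gives probability at least $1/2$ to the states with $|n|\le M$ and $\pm Y\ge3/4$. So there are such states $n^\pm$ from which the event of the lemma fails with probability at most $2Ce^{-c_*N/2}$. For large $N$, the expectations of $\bar x$ from $n^+$ and from $n^-$ then differ by at least $\sigma/2$ throughout $[0,T^*]$. Hence there is a queue, which we number $1$, whose expected busy times in this period differ by at least $\sigma T^*/2$.

By uniformization, the expected reward up to a fixed real time is a Poisson mixture of the functions $F^t$. Thus $F^t(n^+)-F^t(n^-)\ge\sigma T^*/2$ for some $t$. The states $n^+$ and $n^-$ are joined through the origin by at most $2M$ unit steps inside $\{|n|\le M\}$. One of these steps has a bias term of absolute value at least $\sigma T^*/(4M)$.
\end{proof}

\subsection{A differential equation that computes}

The stationary distribution does not remember the initial state. Our computation must therefore recover from every state, including states that encode nothing. We begin with the discrete part.

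\begin{lemma}\label{lem:bool}
Fix a language in PSPACE. For an input string, let $o=1$ if it belongs to the language and $o=-1$ otherwise. One can construct in polynomial time a map $\Psi:\{-1,1\}^m\to\{-1,1\}^m$, each coordinate of which depends on at most two coordinates, such that $\Psi^j(\xi)_1=o$ for all $\xi$ and all $j\ge2^m$.
\end{lemma}

\begin{proof}
Take a polynomial-space machine that reaches a final configuration in fewer than $2^p$ steps and then stays there, where $p$ is polynomial in the input length. Build a circuit that acts on a configuration, a counter modulo $2^p$ and an answer bit. If the counter is nonzero, the circuit performs one step of the machine. If it is zero, the circuit records in the answer bit whether the configuration is accepting, and loads the initial configuration. In both cases it increments the counter. Under iteration from any start, the answer bit eventually equals $o$ forever.

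Arrange the circuit in $h$ layers of gates with at most two inputs, and identify the output layer with the input layer. Let $\Psi$ update all gates simultaneously. The content of the input layer at time $j+h$ is the image under the circuit of its content at time $j$. So the answer bit, which we take as coordinate $1$, is eventually equal to $o$ on every orbit of $\Psi$. Every orbit is periodic after $2^m$ steps.
\end{proof}

The continuous state $y=(w,a,b)$ consists of a clock $w\in[-2,2]^2$ and two registers $a,b\in[-2,2]^m$. The controls are $c_0,\dots,c_m$. Let $\rho$ be the Euclidean length of $w$, let $\chi(s)=[4s-1]_0^1$, and extend $\Psi$ multilinearly to $[-1,1]^m$. With $\sat$ acting coordinate-wise, consider
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot w&=\tfrac1{40}\Big((1-\rho^2)w+\chi(\rho^2)(-w_2,w_1)+c_0\big(\tfrac14-\rho^2\big)^+(1,0)\Big),\\
\dot b_g&=\sat\big(6b_g+20\chi(w_2)\,\Psi(\sat(2a))_g\big)-b_g,\\
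\dot a_g&=\sat\big(6a_g+2c_g+20\chi(-w_2)\sat(2b_g)\big)-a_g .
\end{aligned}
\end{equation}
This field is regular. For the clock, note that $|\dot w_i|\le1/2$ and that $\dot w_i$ points towards zero when $|w_i|\ge3/2$. For $\xi\in\{-1,1\}^m$ put
\[
\Delta(y,\xi)=\max\big\{\|w-(1,0)\|_\infty,\ \|a-\xi\|_\infty\big\}.
\]
The next lemma shows that the controls can start the computation but cannot disturb it.

\begin{lemma}\label{lem:machine}
There is an absolute constant $T$ such that the solutions of~\eqref{eq:ode} have the following properties.
\begin{enumerate}[(a)]
\item If $\Delta(y(0),\xi)\le1/20$, then for every control there is a $t\in[1,T]$ with $\Delta(y(t),\Psi(\xi))\le1/100$. If also $\Psi(\xi)_1=\xi_1$, then $\dot a_1=\xi_1-a_1$ on $[0,t]$.
\item For every $y(0)\in Q$ there are a control, a $\xi\in\{-1,1\}^m$ and a $t\le T$ with $\Delta(y(t),\xi)\le1/100$. Each coordinate of this control equals $-1$ before some time in $[0,\infty]$ and $1$ afterwards.
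\end{enumerate}
\end{lemma}

\begin{proof}
Each register coordinate obeys an equation $\dot x=\sat(6x+2c+20z)-x$ with $|x|\le2$ and $|c|\le1$. For $s=\pm1$, this reduces to $\dot x=s-x$ in three cases:
\begin{itemize}
\item \emph{hold:} $sx\ge1/2$ and $sz\ge0$;
\item \emph{write:} $z=s$;
\item \emph{push:} $sx\ge0$, $c=s$ and $z=0$.
\end{itemize}
The equation $\dot x=s-x$ preserves these conditions on $x$. For the clock, $\rho\ge1/2$ implies $\dot\rho=\rho(1-\rho^2)/40$, and $\rho^2\ge1/2$ implies that the angle of $w$ increases at speed $1/40$.

(a) The clock starts at an angle in $[-0.1,0.1]$, and $\rho$ stays in $[0.9,1.1]$. Until the angle reaches $\pi$ we have $\chi(-w_2)=0$. So $a$ holds $\xi$, and $\sat(2a)=\xi$. While the angle is in $[\pi/4,3\pi/4]$, which lasts for a time $20\pi$, we have $\chi(w_2)=1$ and $\Psi(\xi)$ is written to $b$. The register $b$ then holds $\Psi(\xi)$ until the angle reaches $2\pi$. In the same way, $\Psi(\xi)$ is written to $a$ while the angle is in $[5\pi/4,7\pi/4]$, and is then held.

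Let $t$ be the time at which the angle reaches $2\pi$. Then $\|a(t)-\Psi(\xi)\|_\infty\le3e^{-20\pi}$ and $|\rho(t)-1|\le e^{-6}/10$. If $\Psi(\xi)_1=\xi_1$, then $a_1$ is in the hold case throughout.

(b) Choose a constant $c_0$ with $c_0w_1(0)\ge0$, and set the other controls to $-1$. As long as $\rho<1/2$ there is no rotation, so $c_0w_1$ remains non-negative and
\[
\frac d{dt}\big(|w_1|+|w_2|\big)\ge\frac1{40}\Big(\frac34\rho+\frac14-\rho^2\Big)\ge\frac1{160}.
\]
Hence $\rho\ge1/2$ by time $160$, after which $\rho$ tends to $1$. At some time $t_0$, bounded by an absolute constant, the angle is zero and $\rho\in[0.9,1.1]$. Choose $\xi'\in\{-1,1\}^m$ with $\xi'_ga_g(t_0)\ge0$, and set $c_g=\xi'_g$ for $g\ge1$ from then on. The push case applies until the angle is $\pi/4$, and by then $\xi'_ga_g\ge1/2$ for all $g$. The rest of the turn proceeds as in (a) and gives the claim with $\xi=\Psi(\xi')$.
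\end{proof}

\subsection{Hardness of bounding the stationary performance}

\begin{lemma}\label{lem:stat}
Let $0<\eta\le1/100$ and let $\sigma$ be sufficiently small in terms of $\eta$, $\theta$ and $\delta$. There is a constant $C'$, independent of $\Psi$ and $m$, such that for perfect squares $N\ge C'm$ the network associated with~\eqref{eq:ode} satisfies, in stationarity,
\[
\Ex\,\big|\bar x_{a_1}-\sigma(3+o)\big|\le10\eta\sigma .
\]
\end{lemma}

\begin{proof}
Take $T$ from Lemma~\ref{lem:machine} and $\sigma$ as in Lemma~\ref{lem:track}. Start the network in stationarity. We say that there is an \emph{attempt} at time $jT$, $0\le j<J$, if all control queues are empty then. Consider the control that Lemma~\ref{lem:machine}(b) prescribes for the state $Y(jT)$. The attempt \emph{succeeds} if, on $[jT,(j+1)T]$, each actual control agrees with the prescribed one except for a time of at most $e^{-400T}/400$. By Gronwall's inequality, the two corresponding solutions then differ by at most $1/100$.

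For success it suffices that each control queue has either no event, or a single arrival in a prescribed window of fixed length and no other event. So, given the past, an attempt succeeds with probability at least $p^{m+1}$, where $p>0$ does not depend on $m$ or $N$.

The control queues are independent stationary M/M/1 queues. They form a reversible process with spectral gap $(1-\sqrt\sigma)^2\ge1/4$. The number of attempts therefore has mean $J(1-\sigma)^{m+1}\ge J2^{-m-1}$, and its variance is at most $\sum_{j\in\mathbb Z}e^{-|j|/4}\le9$ times its mean. By Chebyshev's inequality, the probability that no attempt succeeds is at most
\[
36\cdot2^{m+1}/J+\exp\big(-p^{m+1}2^{-m-2}J\big).
\]
This is at most $\eta$ for some $J=e^{O(m)}$. Put $T^*=(J+2^m+\lceil\log_2(1/\eta)\rceil)T$. Since $T^*=e^{O(m)}$, the event of Lemma~\ref{lem:track} fails with probability at most $\eta\sigma$ when $N\ge C'm$.

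Suppose that this event holds and that some attempt succeeds. Then $\Delta(Y(s_0),\xi)\le3/100$ for some $\xi$ and some $s_0\le JT$. Apply Lemmas~\ref{lem:machine}(a) and~\ref{lem:track}(b) repeatedly until time $T^*$ is passed. We obtain times $s_j$ with $1\le s_{j+1}-s_j\le T$ and $\Delta(Y(s_j),\Psi^j(\xi))\le1/20$. For $j\ge2^m$ we have $\Psi^j(\xi)_1=o$. So the errors $\epsilon_j=|Y_{a_1}(s_j)-o|$ satisfy $\epsilon_{j+1}\le\epsilon_j/2+\eta$, and $|Y_{a_1}-o|\le\epsilon_j+\eta$ on $[s_j,s_{j+1}]$. It follows that $|Y_{a_1}(T^*)-o|\le4\eta$, and hence that $|\bar x_{a_1}(T^*)/\sigma-3-o|\le5\eta$.

If the event of Lemma~\ref{lem:track} holds but no attempt succeeds, the last quantity is at most $4$. It is always at most $1/\sigma$. Its expectation is thus at most $5\eta+4\eta+\eta$.
\end{proof}

In a stationary parallel network, the utilization of a queue equals its mean arrival rate. By (A1) it lies in $[0,1-\delta]$. We now amplify the gap of Lemma~\ref{lem:stat} to almost this entire range.

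\begin{theorem}\label{thm:hard}
For all $\theta>1$, $\delta\in(0,1)$ and $0<\varepsilon<(1-\delta)/2$ there is a $d$ such that the following problem is PSPACE-hard under polynomial-time many-one reductions. Given a parallel network in $\CC(d,\delta,\theta)$ and a set $X$ of queues, with $F(n)=|X|^{-1}\sum_{i\in X}\ind(n_i>0)$, distinguish between
\[
\FF\le\varepsilon\qquad\text{and}\qquad\FF\ge1-\delta-\varepsilon .
\]
The rates can be restricted to a finite set that depends only on $\theta$, $\delta$ and $\varepsilon$.
\end{theorem}

\begin{proof}
We may again assume that the parameters are rational and $\theta\le2$, by increasing $\delta$ by less than $\varepsilon/2$ and replacing $\varepsilon$ by a rational number below $\varepsilon/2$. Let $\eta=\varepsilon/100$. Take the network of Lemma~\ref{lem:stat}, with $\sigma+6\sigma/(\theta-1)\le\varepsilon/2$ and with $N=O(m)$ at least $\sigma^{-4}$.

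Let $l_0$ be minimal with $\theta^{l_0}\sigma\ge1$. Call the group of $a_1$ layer $0$, and add layers $1,\dots,l_0$ of $N$ queues each. Write $x_l$ for the busy indicators of layer $l$. For $l\ge1$, queue $i$ of layer $l$ has arrival rate $\amp((Ex_{l-1})_i)$, where
\[
\amp(s)=\big[3\sigma+\theta(s-3\sigma)\big]_\sigma^{1-\delta}.
\]
The new layers do not affect the old queues. Since $\amp$ is $\theta$-Lipschitz, the network remains in $\CC(4D+2,\delta,\theta)$. It can be written down in polynomial time. Its rates lie in a fixed finite set, because each $(Ex)_i$ is a multiple of $1/D$ and there are finitely many types of gate. Let $X$ be the last layer.

Put $p_0=\sigma(3+o)$ and $p_l=\amp(p_{l-1})$. Then $p_{l_0}=1-\delta$ if $o=1$, and $p_{l_0}=\sigma$ if $o=-1$. We bound the stationary errors $\epsilon_l=\Ex|\bar x_l-p_l|$.

Consider a queue of layer $l\ge1$, with busy indicator $x$ and state-dependent arrival rate $q$. Attach two auxiliary queues with arrival rates $p_l$ and $\max\{q,p_l\}$, and busy indicators $x'$ and $x''$. Let the three queues share a service clock and thin the same arrival clock. They have a jointly stationary version, together with the network, in which $x''\ge\max\{x,x'\}$. Since utilization equals mean arrival rate,
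\[
\Ex|x-x'|\le\Ex(2x''-x-x')=\Ex\big(2\max\{q,p_l\}-q-p_l\big)=\Ex|q-p_l| .
\]
The indicators $x'$ of different queues are independent with mean $p_l$. Averaging over the layer and using Lemma~\ref{lem:exp}, we get
\[
\epsilon_l\le\theta(\epsilon_{l-1}+\sigma^2)+N^{-1/2}\le\theta\epsilon_{l-1}+3\sigma^2 .
\]
Finally, $\epsilon_0\le10\eta\sigma$ and $\theta^{l_0}\le2/\sigma$. Hence
\[
|\FF-p_{l_0}|\le\epsilon_{l_0}\le20\eta+\frac{6\sigma}{\theta-1}\le\varepsilon-\sigma .
\]
So $\FF\ge1-\delta-\varepsilon$ if $o=1$, and $\FF\le\varepsilon$ if $o=-1$.
\end{proof}

The theorem also limits bounds that are found by hand. Suppose that every instance with $\FF\le\varepsilon$ had a proof of $\FF<1-\delta-\varepsilon$ of polynomial length, in some sound proof system that can be checked in polynomial time. Since PSPACE is closed under complement, this would imply $\mathrm{NP}=\mathrm{PSPACE}$.

\section{Conclusions}

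For local random walks with negative drift, the worst-case difficulty of bounding the stationary performance changes at $\theta=1$. Below this value, the induction of the Markov reward approach works for bias terms of every order, with constants that do not depend on the dimension. Iterating the approach then yields bounds of any precision in polynomial time. Above it, and for large enough $d$, the bias terms can be exponentially large, and it is PSPACE-hard to improve appreciably on the trivial bounds.

Several questions remain. We have not treated $\theta=1$, nor determined the threshold for a fixed $d$. In the networks of Theorem~\ref{thm:hard} the interaction is through the arrival rates, and some queues influence many others. It would be interesting to know whether either feature can be removed. Finally, the exponent in Theorem~\ref{thm:alg} depends on $d$, $\delta$ and $\theta$, and our estimates make it very large. A practical method will need a sharper description of the region in which $z\mapsto\pi_zF$ is analytic.

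\end{document}
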